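\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm, enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Admissibility of Likelihood Ratio Tests for Qualitative Interactions: A Stein Phenomenon in the Gaussian Shift Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hypotheses about qualitative interactions are scale-invariant: they are unchanged when all effects are multiplied by the same nonzero constant.
Hudson and Shojaie proposed a likelihood ratio test for one such hypothesis, that the largest absolute effect is at most $\kappa$ times the smallest, and left its optimality open.
We ask whether another test can gain power without raising the type-I error rate at any null parameter.
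For normal estimates with known covariance, the answer depends on the dimension.
In two dimensions, the likelihood ratio test of every closed scale-invariant hypothesis is admissible at every positive cutoff, although its acceptance region is generally not convex.
In every higher dimension this statement is false.
For independent estimates from three or more sub-populations, the likelihood ratio test of equal absolute effects ($\kappa=1$) is inadmissible at every level, as is the test that an effect is present in at most one sub-population.
In both cases, a randomized test has exactly the same rejection probability at every null parameter and strictly greater power at every alternative.
For three or more sub-populations and $\kappa>1$, every test is admissible.
\end{abstract}

\section{Introduction}

Biomedical studies often seek effects that are strong in one sub-population and negligible in another.
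Because data cannot establish that an effect is exactly zero, Hudson and Shojaie (2020) test whether the larger of two absolute effects exceeds $\kappa$ times the smaller.
They derive the likelihood ratio test of this \textit{relative difference} hypothesis, observe that its power can be low, and note that they have no guarantee of its optimality.

In related problems, power has been gained by enlarging the rejection region where the likelihood ratio test is conservative (Berger, 1989; Zelterman, 1990; Wang and Owen, 2019).
The enlarged test has the same size, but it makes more type-I errors at every null parameter.
Perlman and Wu (1999) argued that such comparisons do not discredit the likelihood ratio test.
A more basic question is whether the test is \textit{admissible}, meaning that no competitor is at least as good at every parameter, null or alternative, and better at one.
The classical admissibility theorems do not settle this, because they rely on convexity.
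The relative difference test rejects in four separate wedges and accepts on a cross-shaped region.

In this paper, we answer the question for normal estimates with known covariance.
With two sub-populations, the relative difference test is admissible for every $\kappa\geq1$.
In fact, so is the likelihood ratio test of every closed hypothesis about two parameters that is invariant to a common rescaling.
With three or more parameters, scale invariance no longer suffices.
We give a geometric condition under which the likelihood ratio test of a union of subspaces can be made more powerful at every alternative, with its type-I error rates left unchanged.
For independent estimates, the condition holds for the relative difference hypothesis with $\kappa=1$ and for the usual null hypothesis of replicability analysis, as soon as there are three sub-populations.
As in the estimation of a normal mean (Stein, 1956a), the change occurs between dimensions two and three, although the mechanism is different.

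\section{Background}

\subsection{Notation}

We observe $\hat\theta\sim N(\theta,\Sigma)$, where $\theta\in\R^d$ and $\Sigma$ is known and positive definite.
Hudson and Shojaie derive their tests from this model as a large-sample approximation; we take it to be exact.
A null region $\Theta_0$ is a nonempty, closed, proper subset of $\R^d$, and the alternative region is its complement.
We call $\Theta_0$ \textit{scale-invariant} if $c\theta\in\Theta_0$ for all $\theta\in\Theta_0$ and $c\in\R$.

In the main examples, $d=K$ and $\theta_g$ is the effect in sub-population $g\in\{1,\dots,K\}$.
The relative difference and positive/negative null hypotheses are
\begin{align*}
H_0^\kappa&:\ \max_g|\theta_g|\leq\kappa\min_g|\theta_g|,\qquad \kappa\geq 1,\\
H_0^{\text{P/N}}&:\ \theta_g\geq0\text{ for all }g,\ \text{ or }\ \theta_g\leq0\text{ for all }g.
\end{align*}
The second is due to Gail and Simon (1985).
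Both are scale-invariant, as is their intersection, the omnibus hypothesis of Hudson and Shojaie.

We standardize by writing $X=\Sigma^{-1/2}\hat\theta$, $\mu=\Sigma^{-1/2}\theta$, $\Omega_0=\Sigma^{-1/2}\Theta_0$ and $\Omega_1=\R^d\setminus\Omega_0$.
Let $T(x)$ be the Euclidean distance from $x$ to $\Omega_0$.
The likelihood ratio test with cutoff $t>0$ is
\[
\psi_t(x)=\mathbf{1}\{T(x)>t\}.
\]
Our results hold for every $t>0$, so they do not depend on how the cutoff is calibrated.

\subsection{Comparing Tests of Composite Null Hypotheses}

A test is a measurable function $\psi:\R^d\to[0,1]$, giving the probability of rejection.
We say that $\psi$ is \textit{at least as good as} $\psi'$ if $\E_\mu\psi\leq\E_\mu\psi'$ on $\Omega_0$ and $\E_\mu\psi\geq\E_\mu\psi'$ on $\Omega_1$.
The test $\psi'$ is \textit{admissible} if no such $\psi$ gives a strict inequality anywhere.
This is sometimes called $d$-admissibility.
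It differs from $\alpha$-admissibility, in which a competitor may raise the type-I error rates as long as they stay at or below $\alpha$.

Write $\widehat f(\mu)=\int e^{\mu\cdot x}f(x)\,dx$ for the Laplace transform of a function, and similarly for a measure.
To compare $\psi$ with $\psi_t$, set $\nu=(\psi-\psi_t)\phi$, where $\phi$ is the standard normal density.
Then
\begin{equation}
\nu\leq0\ \text{ on }\{T>t\},\qquad \nu\geq0\ \text{ on }\{T\leq t\}.
\label{eq:sign}
\end{equation}
Since $\E_\mu(\psi-\psi_t)=e^{-|\mu|^2/2}\,\widehat\nu(\mu)$, the test $\psi$ is at least as good as $\psi_t$ exactly when
\begin{equation}
\widehat\nu\leq0\ \text{ on }\Omega_0,\qquad \widehat\nu\geq0\ \text{ on }\Omega_1.
\label{eq:dom}
\end{equation}
The function $\widehat\nu$ is entire and determines $\nu$ almost everywhere.
The question is therefore whether a nonzero $\nu$ with $|\nu|\leq\phi$ can satisfy both \eqref{eq:sign} and \eqref{eq:dom}.

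\subsection{Existing Results}

Birnbaum (1955) and Stein (1956b) related admissibility in exponential families to convexity of the acceptance region.
Matthes and Truax (1967) extended this theory to linear hypotheses with nuisance parameters.
Optimality properties of tests based on the smaller of two statistics were studied by Cohen, Gatsonis and Marden (1983) and Nomakuchi and Sakata (1987).
We claim no novelty for the cases of Proposition 1 in which $\Omega_0$ is a subspace or has two perpendicular lines as its boundary.

More recent results restrict the class of competitors.
For two effects, Miller, Molinari and Stoye (2024) show that the usual test of $H_0^{\text{P/N}}$ is uniformly most powerful among monotone level-$\alpha$ tests when the estimates are non-negatively correlated.
Wang and Owen (2019) study partial conjunction hypotheses, which include the hypothesis that at most one effect is nonzero.
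They give conditions for $\alpha$-admissibility among monotone tests, and they show that it fails among all tests by adding a box to the rejection region.
Adding a box raises the type-I error rate at every null parameter, so it does not decide admissibility.
To our knowledge, neither the general positive result nor the negative result below has been obtained before.

\section{Admissibility of the Likelihood Ratio Test}

\subsection{Two Sub-Populations}

Our first result needs no assumption on the shape of the null region beyond scale invariance.
All proofs are in the Appendix.

\begin{proposition}
Let $d=2$, let $\Theta_0$ be any scale-invariant null region, and let $t>0$.
Every test that is at least as good as $\psi_t$ equals $\psi_t$ almost everywhere.
In particular, $\psi_t$ is admissible.
\end{proposition}

This covers the relative difference, positive/negative and omnibus tests, with any variances and any non-degenerate correlation.
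It also covers the test of $\theta_1\theta_2=0$ with correlated estimates.
More generally, a closed hypothesis about $\theta_1/\theta_2$ is tested admissibly by rejecting when Fieller's confidence set, formed in $\R\cup\{\infty\}$, contains none of the hypothesized values.

We give some intuition.
A competitor must have the same rejection probability as $\psi_t$ along each line in the boundary of $\Omega_0$.
Hence $\nu$ integrates to zero along almost every perpendicular to that line.
Far from the origin, only the nearest boundary ray matters much, and there $\psi_t$ acts like a conditional $z$-test, which cannot be improved.
The main work is to remove the influence of the other rays exactly.
This can be done away from the corners of the rejection region, and in the plane the corners are isolated points that the argument can avoid.

\begin{remark}
\normalfont
The conclusion is not automatic.
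For $H_0^\kappa$, the polynomial $(\theta_1^2-\kappa^2\theta_2^2)(\kappa^2\theta_1^2-\theta_2^2)$ is positive exactly on the alternative.
Call it $P$ in standardized coordinates.
For a smooth, compactly supported probability density $J$, the function $P(-\nabla)J$ has transform $P\widehat J$.
Adding a small multiple of $\{P(-\nabla)J\}/\phi$ therefore improves any test that is bounded away from $0$ and $1$ on the support of $J$.
\end{remark}

\begin{remark}
\normalfont
Hudson and Shojaie invert their tests to obtain a lower bound for the relative difference.
Let $L(X)\geq1$ be any such bound for which each event $\{L>\kappa\}$, $\kappa\geq1$, is the rejection region of a likelihood ratio test of $H_0^\kappa$ with positive cutoff.
Suppose that $L'(X)\geq1$ satisfies $\mathbb P_\theta(L'>\kappa)\leq\mathbb P_\theta(L>\kappa)$ whenever $H_0^\kappa$ is true, and the reverse inequality whenever it is false.
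Applying Proposition 1 at rational $\kappa$ gives $L'=L$ almost surely.
\end{remark}

\subsection{Inadmissibility in Three or More Dimensions}

Now let $\Omega_0=V_1\cup\dots\cup V_m$ be a finite union of linear subspaces, and let $T_j(x)$ be the distance from $x$ to $V_j$.
The rejection region has an edge where two subspaces fit the data equally well.
We impose a condition at one point of this kind.

\medskip
\noindent\textbf{Condition E.}
After relabeling the subspaces, there is a point $x^*$ with $T_1(x^*)=T_2(x^*)>0$ and $T_j(x^*)>T_1(x^*)$ for all $j\geq3$.
The residuals $r_1,r_2$ from projecting $x^*$ onto $V_1,V_2$ span a two-dimensional plane that meets $\Omega_0$ only at the origin.
\medskip

The condition can hold only when $d\geq3$.
It is preserved when $x^*$ is rescaled, so we may take $T(x^*)=t$.

\begin{proposition}
Suppose that Condition E holds, and let $t>0$.
There is a test $\psi$ such that
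\[
\E_\mu\psi=\E_\mu\psi_t\ \text{ for all }\mu\in\Omega_0,\qquad
\E_\mu\psi>\E_\mu\psi_t\ \text{ for all }\mu\in\Omega_1.
\]
The test can be chosen to equal $\psi_t$ outside any given neighborhood of $x^*$.
\end{proposition}

The construction has two stages.
In a cross-section through the edge, the rejection region looks like a wedge, and no polynomial changes sign exactly across the boundary of a wedge.
A perturbation of the cross-section that obeys \eqref{eq:sign} can therefore have any finite list of moments.
We use this freedom to build a small block that leaves all type-I error rates unchanged and increases power, except possibly at distant alternatives with a substantial component along the edge.
We then spread copies of the block over a patch of the edge, shrinking them to zero toward the rim of the patch.
A distant alternative gives most of its weight to the smallest copies, and for these it is not distant, so the total gain is positive.
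The second stage needs an edge of positive dimension, which is why it is unavailable in the plane.

Combining Propositions 1 and 2 settles three problems about interactions.

\begin{proposition}
Suppose that the estimates are independent, with any known positive variances, and let $t>0$.
\begin{enumerate}[(i)]
\item For $K\geq2$ sub-populations, the likelihood ratio test of $H_0^1:|\theta_1|=\dots=|\theta_K|$ is admissible if and only if $K=2$.
\item For $K\geq2$ sub-populations, the likelihood ratio test of the hypothesis that at most one $\theta_g$ is nonzero is admissible if and only if $K=2$.
\item Consider $p\geq1$ features in two sub-populations, where at least one feature has unequal standard errors in the two.
The likelihood ratio test of the hypothesis that $|\theta_{1l}|=|\theta_{2l}|$ for every feature $l$ is admissible if and only if $p=1$.
\end{enumerate}
In each inadmissible case, the conclusion of Proposition 2 holds.
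\end{proposition}

In case (i), rejection is what allows one to report a relative difference greater than one.
In case (ii), the absence/presence pattern is itself the null hypothesis, as in studies of replicability and pleiotropy (Benjamini and Heller, 2008; Schaid et al., 2016).
The level-$\alpha$ likelihood ratio test there discards the largest squared $z$-score and compares the sum of the others with a $\chi^2_{K-1}$ quantile.
For this test with $K\geq3$, Proposition 3 strengthens the conclusion of Wang and Owen: power can be gained everywhere without any additional type-I error.

\subsection{Three or More Sub-Populations with $\kappa>1$}

The remaining case is degenerate, because each face of the null region extends into the interior of the alternative.

\begin{proposition}
Let $K\geq3$.
For $H_0^\kappa$ with $\kappa>1$, and for $H_0^{\textnormal{P/N}}$, every test is admissible.
\end{proposition}

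This follows from the known obstruction to unbiased testing of a null region with a corner (Lehmann, 1952; see McCormack, 2025, for polytopes in multinomial models).
We include it to complete the classification.
With independent estimates, the likelihood ratio test of $H_0^\kappa$ is inadmissible exactly when $K\geq3$ and $\kappa=1$.

\section{Discussion}

With two sub-populations, any test that improves on the relative difference test at one parameter is worse at another.
This guarantee holds against all competitors and for all closed scale-invariant hypotheses.
It is compatible with the existence of more powerful level-$\alpha$ tests, but these must make more type-I errors somewhere.
With three sub-populations, a likelihood ratio test can be improved at no such cost, even for independent normal estimates with known variances.
The defense that more powerful tests merely trade one kind of error for the other is thus unavailable in general.

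We do not propose the improved test for practical use.
It is randomized, it changes the likelihood ratio test only on a small set, and we expect its gain in power to be very small.
We have not determined the largest possible gain, or whether Condition E is necessary.
Our results also do not address estimated variances or non-normal estimates in finite samples.

\section*{References}
{\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Benjamini, Y. and Heller, R. (2008). Screening for partial conjunction hypotheses. \textit{Biometrics} \textbf{64}, 1215--1222.

Berger, R. L. (1989). Uniformly more powerful tests for hypotheses concerning linear inequalities and normal means. \textit{Journal of the American Statistical Association} \textbf{84}, 192--199.

Birnbaum, A. (1955). Characterizations of complete classes of tests of some multiparametric hypotheses, with applications to likelihood ratio tests. \textit{Annals of Mathematical Statistics} \textbf{26}, 21--36.

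Cohen, A., Gatsonis, C., and Marden, J. I. (1983). Hypothesis tests and optimality properties in discrete multivariate analysis. In \textit{Studies in Econometrics, Time Series, and Multivariate Statistics}, 379--405. Academic Press.

de Boor, C. (2005). Divided differences. \textit{Surveys in Approximation Theory} \textbf{1}, 46--69.

Fishburn, P. C., Lagarias, J. C., Reeds, J. A., and Shepp, L. A. (1990). Sets uniquely determined by projections on axes I. Continuous case. \textit{SIAM Journal on Applied Mathematics} \textbf{50}, 288--306.

Gail, M. and Simon, R. (1985). Testing for qualitative interactions between treatment effects and patient subsets. \textit{Biometrics} \textbf{41}, 361--372.

Hudson, A. and Shojaie, A. (2020). Statistical inference for qualitative interactions with applications to precision medicine and differential network analysis. arXiv:2010.08703.

Kergin, P. (1980). A natural interpolation of $C^K$ functions. \textit{Journal of Approximation Theory} \textbf{29}, 278--293.

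Lehmann, E. L. (1952). Testing multiparameter hypotheses. \textit{Annals of Mathematical Statistics} \textbf{23}, 541--552.

Matthes, T. K. and Truax, D. R. (1967). Tests of composite hypotheses for the multivariate exponential family. \textit{Annals of Mathematical Statistics} \textbf{38}, 681--697.

McCormack, A. (2025). On the existence of unbiased hypothesis tests: An algebraic approach. arXiv:2506.08259.

Miller, D. L., Molinari, F., and Stoye, J. (2024). Testing sign congruence between two parameters. arXiv:2405.11759.

Nomakuchi, K. and Sakata, T. (1987). A note on testing two-dimensional normal mean. \textit{Annals of the Institute of Statistical Mathematics} \textbf{39}, 489--495.

Perlman, M. D. and Wu, L. (1999). The emperor's new tests. \textit{Statistical Science} \textbf{14}, 355--369.

Schaid, D. J. et al. (2016). Statistical methods for testing genetic pleiotropy. \textit{Genetics} \textbf{204}, 483--497.

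Stein, C. (1956a). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. \textit{Proceedings of the Third Berkeley Symposium} \textbf{1}, 197--206.

Stein, C. (1956b). The admissibility of Hotelling's $T^2$-test. \textit{Annals of Mathematical Statistics} \textbf{27}, 616--623.

Wang, J. and Owen, A. B. (2019). Admissibility in partial conjunction testing. \textit{Journal of the American Statistical Association} \textbf{114}, 158--168.

Zelterman, D. (1990). On tests for qualitative interactions. \textit{Statistics and Probability Letters} \textbf{10}, 59--63.
\par}

\appendix
\section*{Appendix}

\subsection*{Theoretical Results for Two Sub-Populations}

We construct a function $f$ for which \eqref{eq:dom} gives $\int f\nu\geq0$, while \eqref{eq:sign} gives $\int f\nu<0$ unless $\nu=0$.
The use of distant parameters follows Stein (1956b).
The use of functions of single projections follows Matthes and Truax (1967) and the uniqueness arguments of tomography (Fishburn et al., 1990).

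\begin{proof}[\textbf{Proof of Proposition 1}]
Let $\nu$ satisfy \eqref{eq:sign}, \eqref{eq:dom} and $|\nu|\leq\phi$.
We show that $\nu=0$ almost everywhere.

\medskip\noindent\textit{Step 1: Reduction to finitely many sectors.}
By continuity, $\widehat\nu$ vanishes on the boundary of $\Omega_0$.
If $\Omega_0$ is the origin or a line, then $\widehat\nu\geq0$ everywhere and $\widehat\nu(0)=0$.
Thus $\int\nu=0$ and the Hessian $\int xx'\nu$ is positive semidefinite.
This gives $\int(T^2-t^2)\nu\geq0$, and \eqref{eq:sign} forces $\nu=0$.

Otherwise, the boundary is a union of at least two lines through the origin, because the set of all such lines is a circle and stays connected when one is removed.
If there are infinitely many, each homogeneous term in the Taylor series of $\widehat\nu$ vanishes on infinitely many lines, so again $\nu=0$.

We may therefore assume that finitely many boundary rays, with unit directions $e_j$, divide the plane into open sectors of angle less than $\pi$.
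Each sector lies in $\Omega_0$ or in $\Omega_1$.
Let $n_j$ be a unit normal to $e_j$, and define
\[
s_j(x)=e_j\cdot x,\qquad u_j(x)=n_j\cdot x,\qquad h(x)=\max_j s_j(x).
\]
The function $h$ is a norm, and the maximum is attained by the ray nearest to $x$ in angle.
If $x$ lies in an alternative sector of angle $2a$ and $s_j(x)=h(x)$, then $T(x)=|u_j(x)|\leq h(x)\tan a$, with equality on the bisector.

Suppose that $\nu\neq0$, and let $r\in(0,\infty]$ be the essential supremum of $h$ on $\{\nu\neq0\}$.
Call a sector of angle $2a$ \textit{active} if it lies in $\Omega_1$ and $t\cot a<r$.
On every other sector, $\nu\geq0$ almost everywhere.
Fix $0<\ell_0<\ell_1<\ell_2<r$ such that $\ell_0>t\cot a$ for every active sector.

\medskip\noindent\textit{Step 2: Constraints along each ray.}
Define
\[
q_j(u)=-1,\qquad q_j(u)=u-t,\qquad\text{or}\qquad q_j(u)=u^2-t^2,
\]
according as ray $j$ borders zero, one or two active sectors.
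In the second case, orient $n_j$ toward the active sector.
Let $Z_j$ be the set of zeros of $q_j$.
Note that $q_j(u_j)<0$ throughout any inactive sector that borders ray $j$.
Hence \eqref{eq:sign} gives
\begin{equation}
q_j(u_j)\,\nu\leq0\quad\text{almost everywhere on }\{s_j=h\}.
\label{eq:cell}
\end{equation}

For $\lambda>0$, the function $v\mapsto\widehat\nu(\lambda e_j+vn_j)$ vanishes at zero and is non-negative nearby on each active side.
With one active side, its first derivative at zero is non-negative.
With two, its first derivative is zero and its second is non-negative.
In all three cases,
\begin{equation}
\int e^{\lambda s_j}q_j(u_j)\,\nu\geq0.
\label{eq:pos}
\end{equation}
The same observations show that $\int e^{\lambda s_j}u_j^i\,\nu=0$ for all $\lambda>0$ and $0\leq i<|Z_j|$.
By uniqueness of Laplace transforms,
\begin{equation}
\int g(s_j,u_j)\,\nu=0
\label{eq:free}
\end{equation}
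whenever $g(s,u)$ is a polynomial in $u$ of degree less than $|Z_j|$ whose coefficients are measurable functions of $s$ with at most exponential growth.

\medskip\noindent\textit{Step 3: Two geometric facts.}
There are $\epsilon\in(0,t)$ and $\rho\in(0,1)$ with the following properties.
\begin{enumerate}[(a)]
\item If $z\in Z_j$, $s_j(x)\geq\ell_0$ and $|u_j(x)-z|\leq\epsilon$, then $s_i(x)\leq\rho s_j(x)$ for all $i\neq j$.
\item If $h(x)\geq\ell_0$, $i\neq j$, and both $s_i(x)$ and $s_j(x)$ exceed $\rho h(x)$, then $q_i(u_i(x))$ and $q_j(u_j(x))$ have the same sign.
\end{enumerate}
For (a), choose $\epsilon$ so that $(t+\epsilon)/\ell_0<\tan a$ for every active sector.
The directions of the points in question then lie in a compact arc on which $e_j$ is strictly the nearest ray.
So (a) holds for all $\rho$ close to one.

For (b), as $\rho\uparrow1$, the directions in question shrink to the bisector of the sector bounded by rays $i$ and $j$; they disappear if there is no such sector.
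If the sector is inactive, both polynomials are negative in it.
If it is active, then $|u_i|=|u_j|=h\tan a$ on its bisector, and $\ell_0\tan a>t$.
Both polynomials are then positive at all points with $h\geq\ell_0$ whose direction is close enough to the bisector.

\medskip\noindent\textit{Step 4: Construction of $f$.}
Let $\chi$ be a smooth function equal to $0$ on $(-\infty,\ell_0]$ and to $1$ on $[\ell_1,\infty)$.
For $\lambda\geq1$, put
\[
f=\sum_jf_j,\qquad f_j=e^{\lambda s_j}q_j(u_j)-g_j(s_j,u_j).
\]
Here $g_j=0$ if $Z_j$ is empty.
Otherwise, $g_j(s,\cdot)$ is the polynomial of degree less than $|Z_j|$ with values
\begin{equation}
g_j(s,z)=\chi(s)\sum_{i\neq j}f_i(se_j+zn_j),\qquad z\in Z_j.
\label{eq:rec}
\end{equation}
This definition is not circular.
It gives $g_j(s,\cdot)=0$ for $s\leq\ell_0$.
For larger $s$, by (a), the right side involves $g_i(s',\cdot)$ only for $s'\leq\rho s$.
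It therefore defines smooth functions successively on $s\leq\ell_0\rho^{-k}$, for $k=1,2,\dots$.

Fix $\rho'\in(\rho,1)$.
Below, $C$ denotes constants that do not depend on $\lambda$, $s$ or $x$.
We claim that, for large $\lambda$,
\begin{equation}
|g_j(s,z)|+|\partial_sg_j(s,z)|\leq e^{\lambda\rho's}\qquad\text{for all }j,\ s\text{ and }z\in Z_j.
\label{eq:gbound}
\end{equation}
Suppose that \eqref{eq:gbound} holds for arguments up to $\rho h(x)$, where $h(x)\geq\ell_0$.
Then
\begin{equation}
|f_i(x)|+|\nabla f_i(x)|\leq C\lambda h(x)^2e^{\lambda\rho h(x)}\qquad\text{whenever }s_i(x)\leq\rho h(x).
\label{eq:fbound}
\end{equation}
Apply this at $x=se_j+zn_j$, where $h(x)=s$.
By \eqref{eq:rec}, the left side of \eqref{eq:gbound} is at most $C\lambda s^2e^{\lambda\rho s}$.
For large $\lambda$, this is at most $e^{\lambda\rho's}$ for all $s\geq\ell_0$.
The claim follows by induction on $k$.
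In particular, \eqref{eq:pos} and \eqref{eq:free} apply and give
\begin{equation}
\int f\nu\geq0.
\label{eq:fnu}
\end{equation}

\medskip\noindent\textit{Step 5: The sign of $f$.}
Take $x$ with $h=h(x)=s_j(x)\geq\ell_1$, and write $q=q_j(u_j(x))$.
We show that, for large $\lambda$ and uniformly in $x$,
\begin{equation}
\operatorname{sign}(q)f(x)\geq\tfrac12e^{\lambda h}|q|.
\label{eq:fsign}
\end{equation}

Suppose first that $|u_j(x)-z|\leq\epsilon$ for some $z\in Z_j$.
By \eqref{eq:rec}, the function $f-e^{\lambda s_j}q_j(u_j)$ vanishes at $he_j+zn_j$.
Property (a) holds along the segment from that point to $x$, so \eqref{eq:gbound} and \eqref{eq:fbound} give
\[
|f(x)-e^{\lambda h}q|\leq C\lambda h^2e^{\lambda\rho'h}\,|u_j(x)-z|.
\]
Since $|q|\geq\min(1,t)|u_j(x)-z|$, this proves \eqref{eq:fsign}.

At all other points, $|q|\geq\min(1,\epsilon^2)$.
By (b), each term $e^{\lambda s_i}q_i(u_i)$ with $s_i>\rho h$ has the sign of $q$.
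The remaining terms of $f$, including all the $g_i$, total at most $Ch^2e^{\lambda\rho'h}$ in absolute value.
Again \eqref{eq:fsign} follows.

Finally, $|f|\leq Ce^{\lambda\ell_1}$ on $\{h<\ell_1\}$.
Combining \eqref{eq:cell}, \eqref{eq:fnu} and \eqref{eq:fsign},
\[
0\leq\int f\nu\leq Ce^{\lambda\ell_1}-\tfrac12e^{\lambda\ell_2}\int_{\{h>\ell_2\}}|q|\,|\nu|.
\]
The last integral does not depend on $\lambda$.
It is positive because $\ell_2<r$ and $q\neq0$ almost everywhere.
Letting $\lambda\to\infty$ gives a contradiction.
\end{proof}

\subsection*{Theoretical Results for Three or More Dimensions}

We begin with an elementary fact that is used twice.

\begin{lemma}
Let $F$ be a real entire function on $\R^d$, and let $x_1,x_2$ lie in an affine hyperplane $H$.
Suppose that, near $x_1$, $F\geq0$ on one side of $H$ and $F\leq0$ on the other, and that $F\geq0$ near $x_2$.
Then $F\equiv0$.
\end{lemma}

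\begin{proof}[\textbf{Proof of Lemma 1}]
If not, let $k\geq0$ be the least order for which the normal derivative of $F$ is not identically zero on $H$.
This derivative is nonzero on a dense subset of $H$.
Taylor expansion in the normal direction shows that $k$ is odd, using a point near $x_1$, and that $k$ is even, using a point near $x_2$.
\end{proof}

Now assume Condition E, with $T(x^*)=t$.
Split $\R^d$ orthogonally into the plane spanned by $r_1,r_2$ and its complement.
Write points as $(y,z)$ and parameters as $\mu=(\xi,\zeta)$, both in $\R^2\times\R^{d-2}$.
By Condition E, the map $\mu\mapsto\zeta$ is injective on each $V_j$.
Hence there are linear maps $A_j:\R^{d-2}\to\R^2$ with $V_j\subset\{\xi=A_j\zeta\}$.
The polynomial
\[
Q(\mu)=\prod_{j=1}^m|\xi-A_j\zeta|^2
\]
vanishes on $\Omega_0$ and is homogeneous of degree $N=2m$.
Define the wedges
\[
W_0=\{y:r_1\cdot y>0,\ r_2\cdot y>0\},\qquad W=y_0+W_0,
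\]
where $y_0$ satisfies $r_i\cdot y_0>2|r_i|$ for $i=1,2$.
The wedge $W$ is at distance greater than $2$ from the complement of $W_0$, and in particular from the origin.
The next lemma supplies the block described in Section 3.2.

\begin{lemma}
There are smooth, compactly supported functions $k_+\geq0$, $k_-\geq0$ and $k_0$ on $\R^d$, and constants $c,C,\delta>0$, such that $k=k_+-k_-+k_0$ has the following properties.
\begin{enumerate}[(i)]
\item The supports of $k_-$, $k_+$ and $k_0$ lie in $\{y\in W\}$, $\{y\notin\overline W\}$ and $\{|y|\leq1/4\}$, respectively.
\item $\int k(y,z)\,dz\geq1/2$ whenever $|y|\leq1/2$.
\item $|\widehat k(\mu)|\leq CQ(\mu)e^{C|\mu|}$ for all $\mu$; $\widehat k(\mu)\geq cQ(\mu)$ if $|\mu|\leq c$; and $\widehat k(\mu)\geq0$ if $|\zeta|\leq\delta|\xi|$.
\end{enumerate}
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma 2}]
\textit{Step 1: An interpolation identity.}
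Let $\omega_1,\dots,\omega_{N+1}$ be the list
\[
A_1\zeta,\ A_1\zeta,\ \dots,\ A_m\zeta,\ A_m\zeta,\ \xi.
\]
For $0\leq l\leq N$, let $(U_1,\dots,U_{l+1})$ be uniform on the probability simplex, and put
\[
D_l(y,\mu)=\frac1{l!}\,\E\exp\Big(\sum_{i=1}^{l+1}U_i\,\omega_i\cdot y\Big).
\]
By the Hermite--Genocchi formula, this is the divided difference of the exponential function at $\omega_1\cdot y,\dots,\omega_{l+1}\cdot y$.
Newton's interpolation formula with remainder (see de Boor, 2005, for both formulas) gives
\[
e^{\xi\cdot y}=\sum_{l=0}^ND_l(y,\mu)\prod_{i=1}^l\{(\xi-\omega_i)\cdot y\}.
\]
This use of the one-variable formula is the idea behind Kergin (1980) interpolation.

Integrate the identity against a compactly supported finite signed measure $b$ on $\R^2$.
The term $l=N$ becomes
\begin{equation}
B_b(\mu)\equiv\int D_N(y,\mu)\prod_{j=1}^m\{(\xi-A_j\zeta)\cdot y\}^2\,db(y)=\widehat b(\xi)-H_b(\mu),
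\label{eq:B}
\end{equation}
where $H_b$ collects the terms $l<N$.
In those terms, the exponent of $D_l$ is linear in $\zeta$ and does not involve $\xi$.
Thus $H_b$ is a finite sum of polynomials in $\mu$ times transforms of compactly supported signed measures on $\{0\}\times\R^{d-2}$.
Moreover,
\begin{equation}
H_b(\xi,0)=\sum_{l<N}\frac1{l!}\int(\xi\cdot y)^l\,db(y).
\label{eq:H}
\end{equation}
We also note that, for any disc $\mathcal D$, there is a constant $c_{\mathcal D}>0$ such that
\begin{equation}
\int_{\mathcal D}\prod_{j=1}^m\{(\xi-A_j\zeta)\cdot y\}^2\,dy\geq c_{\mathcal D}\,Q(\mu).
\label{eq:disc}
\end{equation}
Indeed, $\int_{\mathcal D}\prod_j(v_j\cdot y)^2dy$ is a positive continuous function of the unit vectors $v_1,\dots,v_m$.

\medskip\noindent\textit{Step 2: Positivity near the origin.}
Consider finite combinations of positive point masses outside $\overline W$ and negative point masses in $W$.
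Their vectors of moments of orders $0,\dots,N$ form a convex cone.
If this cone were not the whole space, it would lie in a closed half-space.
Some nonzero polynomial would then be non-negative outside $\overline W$ and non-positive on $W$.
This contradicts Lemma 1, applied to the line containing one side of $W$, with $x_1$ on that side and $x_2$ beyond the apex.

We can therefore add such point masses to Lebesgue measure on the unit disc so that all moments of order less than $N$ become zero and those of order $N$ are unchanged.
Call the result $b_0$.
Near $\mu=0$, we have $D_N=1/N!+O(|\mu|)$ uniformly on the support of $b_0$.
By \eqref{eq:B} and \eqref{eq:disc}, there are $c_0,C_0>0$ such that
\[
B_{b_0}\geq c_0Q\ \text{ for }|\mu|\leq c_0,\qquad |B_{b_0}|\leq C_0Qe^{C_0|\mu|}\ \text{ for all }\mu.
\]

\medskip\noindent\textit{Step 3: Positivity when $|\zeta|\leq\delta|\xi|$.}
Since $W_0$ has angle less than $\pi$, there are three points outside $\overline{W_0}$ whose convex hull has the origin in its interior.
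Take small closed discs around them, also outside $\overline{W_0}$.
For some $a>0$ and every $\xi$, one of the discs satisfies $\xi\cdot y\geq a|\xi|$ throughout.
Choose $\delta\in(0,1)$ such that $|A_j\zeta\cdot y|\leq a|\xi|/4$ on all three discs, for all $j$, whenever $|\zeta|\leq\delta|\xi|$.

For $L\geq1$, let $b_L$ be $L^{-N}$ times the image of Lebesgue measure on the discs under $y\mapsto Ly$.
Then $B_{b_L}\geq0$ everywhere.
Suppose that $|\zeta|\leq\delta|\xi|$ and that $y$ lies in the disc selected by $\xi$.
On the event $U_{N+1}\geq1/2$, which has probability $2^{-N}$, the exponent in $D_N(Ly,\mu)$ is at least $aL|\xi|/4\geq aL|\mu|/8$.
By \eqref{eq:disc},
\[
B_{b_L}(\mu)\geq c_1Q(\mu)e^{aL|\mu|/8}\qquad\text{if }|\zeta|\leq\delta|\xi|,
\]
where $c_1>0$ does not depend on $L$.
For large $L$, this is at least $C_0Qe^{C_0|\mu|}$ whenever $|\mu|\geq c_0$.
Hence, with $b=b_0+b_L$, the function $B_b$ satisfies all three bounds in (iii).

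\medskip\noindent\textit{Step 4: Smoothing.}
Let $J$ be a smooth probability density supported in a ball about the origin of $\R^d$.
Take the radius to be smaller than $1/4$ and smaller than the distance from the support of $b_0$ to $\partial W$.
This choice does not depend on $L$.
Place the positive and negative parts of $b$ on the plane $z=0$, and let $k_+$ and $k_-$ be their convolutions with $J$.
Define $k_0$ by $\widehat k_0=-\widehat JH_b$.
It is a finite linear combination of derivatives of $J$ convolved with compactly supported measures on $\{y=0\}$, so (i) holds.
By \eqref{eq:B}, $\widehat k=\widehat JB_b$.
Since $e^{-|\mu|}\leq\widehat J(\mu)\leq e^{|\mu|}$, (iii) holds as well.

For $|y|\leq1/2$, we have $k_-=0$ and, because of the unit disc in $b_0$, $\int k_+\,dz\geq1$.
By \eqref{eq:H}, $\int k_0\,dz$ is a combination of derivatives of $\int J\,dz$, whose coefficients are fixed multiples of the moments of $b$ of order less than $N$.
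These moments come only from $b_L$ and are $O(1/L)$.
Fixing $L$ large enough gives (ii).
\end{proof}

\begin{proof}[\textbf{Proof of Proposition 2}]
Fix $k$ from Lemma 2, and let the supports of $k_+,k_-,k_0$ lie in the ball of radius $M$ about the origin.
Below, $\eta>0$ is small, and the constants in $O(\eta)$ do not depend on $\eta$, $x$, $w$ or $\mu$.

\medskip\noindent\textit{Step 1: Spreading the block along the edge.}
We have $\nabla T_i(x^*)=r_i/t$ for $i=1,2$.
By the implicit function theorem, there is a smooth map $\gamma$, with $\gamma(0)=0$ and zero derivative at $0$, such that $T_1=T_2=t$ at $x^*+(\gamma(w),w)$ for small $w\in\R^{d-2}$.
Put
\[
\epsilon(w)=\eta(\eta-|w|),\qquad x_w=x^*+\big(\gamma(w)-\epsilon(w)y_0,\ w\big),
\]
and define
\begin{equation}
\nu(x)=\int_{|w|<\eta}\epsilon(w)^{2-d}\,k\!\left(\frac{x-x_w}{\epsilon(w)}\right)dw.
\label{eq:nu}
\end{equation}
The function $\epsilon$ is concave and $\eta$-Lipschitz.
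On $|w|\leq\eta$, the first component of $x_w$ is $O(\eta)$-Lipschitz.
The support of $\nu$ lies within distance $O(\eta)$ of $x^*$.

Write $x=x^*+(y,z)$, and suppose that $|x-x_w|\leq M\epsilon(w)$ for some $|w|<\eta$.
Every such $w$ satisfies $|\epsilon(w)-\epsilon(z)|\leq\eta M\epsilon(w)$.
For $\eta M\leq1/4$, it follows that $|z|<\eta$ and $|z-w|\leq2M\epsilon(z)$.
We may therefore substitute $w=z-\epsilon(z)v$ in \eqref{eq:nu} and integrate over $|v|\leq2M$; all these values of $w$ satisfy $|w|<\eta$.
Define $\tilde y$ by $(\tilde y,0)=(x-x_z)/\epsilon(z)$.
Then $\tilde y$ is uniformly bounded, and on the range of integration
\[
\frac{\epsilon(w)}{\epsilon(z)}=1+O(\eta),\qquad \frac{x-x_w}{\epsilon(w)}=(\tilde y,v)+O(\eta).
\]
Since $k$ is Lipschitz,
\begin{equation}
\nu(x)=\int k(\tilde y,v)\,dv+O(\eta).
\label{eq:frozen}
\end{equation}
At all other $x$, $\nu(x)=0$.
In particular, $\nu$ is bounded.

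\medskip\noindent\textit{Step 2: The sign of $\nu$.}
For $|(y',z')|\leq M$ and $i=1,2$, expansion about $x^*+(\gamma(w),w)$ gives
\[
T_i\big(x_w+\epsilon(w)(y',z')\big)-t=\epsilon(w)\{r_i\cdot(y'-y_0)/t+O(\eta)\}.
\]
Also, $T_j>t$ near $x^*$ for $j\geq3$.
Take $\eta$ small.
By Lemma 2(i) and compactness of the supports, $k_-$ contributes to \eqref{eq:nu} only where $T>t$, while $k_+$ and $k_0$ contribute only where $T<t$.
Thus $\nu\leq0$ on $\{T>t\}$.

Now let $T(x)\leq t$.
If $k_0$ does not contribute at $x$, then $\nu(x)\geq0$.
If it does, then $|\tilde y|\leq1/4+O(\eta)\leq1/2$, so \eqref{eq:frozen} and Lemma 2(ii) give $\nu(x)>0$.
Hence $\nu$ satisfies \eqref{eq:sign}.

\medskip\noindent\textit{Step 3: The sign of $\widehat\nu$.}
By Fubini's theorem,
\begin{equation}
\widehat\nu(\mu)=\int_{|w|<\eta}\epsilon(w)^2e^{\mu\cdot x_w}\,\widehat k\{\epsilon(w)\mu\}\,dw.
\label{eq:nuhat}
\end{equation}
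By Lemma 2(iii), this is zero when $Q(\mu)=0$.
We show that it is positive when $Q(\mu)>0$.
If $|\zeta|\leq\delta|\xi|$, the integrand is non-negative, and it is positive where $\epsilon(w)|\mu|\leq c$.

Suppose that $|\zeta|>\delta|\xi|$.
We integrate along each chord of the ball $|w|<\eta$ that is parallel to $\zeta$.
Write the chord as $w=w_0-s\zeta/|\zeta|^2$, $0<s<S$, where $|w_0|=\eta$.
The Lipschitz bounds give
\[
\mu\cdot(x_{w_0}-x_w)=s\{1+O(\eta)\}\in[s/2,\,2s],\qquad \epsilon(w)|\mu|\leq C'\eta s,
\]
where $C'=1+1/\delta$.
Let $s_\eta=c/(C'\eta)$, which exceeds $1$ for small $\eta$.
For $s\leq s_\eta$, we have $\widehat k\{\epsilon(w)\mu\}\geq c\,\epsilon(w)^NQ(\mu)$.
So the integral along the chord is positive if $S\leq s_\eta$.

If $S>s_\eta$, let $\epsilon_1>0$ be the value of $\epsilon$ at $s=1$.
Since $\epsilon$ is concave and vanishes at $s=0$, it is at least $\epsilon_1s$ for $s\leq1$ and at most $\epsilon_1s$ for $s\geq1$.
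The integral along the chord is therefore at least
\[
\frac{Q(\mu)\,\epsilon_1^{N+2}e^{\mu\cdot x_{w_0}}}{|\zeta|}
\left\{c\int_0^1s^{N+2}e^{-2s}\,ds-C\int_{s_\eta}^\infty s^{N+2}e^{-s/2+CC'\eta s}\,ds\right\}.
\]
The expression in braces depends on neither $\mu$ nor the chord, and it is positive for small $\eta$.
Thus \eqref{eq:nuhat} is positive.

\medskip\noindent\textit{Step 4: The improved test.}
The function $\nu$ is bounded, has compact support and satisfies \eqref{eq:sign}.
So $\psi_t+\tau\nu/\phi$ is a test for small $\tau>0$.
Its rejection probability equals that of $\psi_t$ on $\{Q=0\}\supset\Omega_0$ and is strictly larger on $\{Q>0\}$.

It remains to obtain a strict gain on all of $\Omega_1$.
Fix $\mu_0=(\xi_0,\zeta_0)\in\Omega_1$.
The map $A_j$ is determined only on the image of $V_j$ under $\mu\mapsto\zeta$.
If $\zeta_0$ belongs to that image, then $A_j\zeta_0\neq\xi_0$ because $\mu_0\notin V_j$.
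If it does not, we can choose $A_j$ so that $A_j\zeta_0\neq\xi_0$.
Hence the open sets $\{Q>0\}$, over all choices of $A_1,\dots,A_m$, cover $\Omega_1$.
Take a countable subcover, and average the corresponding tests with positive weights that sum to one.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition 3}]
The admissible cases follow from Proposition 1.
For the others, we verify Condition E.

(i) Let $w$ be the unit vector with entries proportional to the reciprocal standard errors.
Then $\Omega_0$ is the union of the lines spanned by $(\pm w_1,\dots,\pm w_K)$.
Write $w=(w_1,\bar w)$ and take $x^*=(0,\bar x)$, where $\bar x$ has positive entries.
Exactly two lines are nearest to $x^*$, namely those spanned by $(\pm w_1,\bar w)$.
The residuals are $(\mp sw_1,v)$, where $s=\bar w\cdot\bar x>0$ and $v=\bar x-(\bar w\cdot\bar x)\bar w$.
The linear map $\bar x\mapsto v$ is invertible because $|\bar w|<1$.
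Since $K-1\geq2$, we can choose $\bar x$ so that $v$ is not a multiple of any $(\pm w_2,\dots,\pm w_K)$.
The residuals span the plane generated by $(1,0)$ and $(0,v)$, which then contains no nonzero point of $\Omega_0$.

(ii) Here $\Omega_0$ is the union of the coordinate axes.
Take $x^*=(2,2,1,\dots,1)$, whose nearest axes are the first two.
Then
\[
c_1r_1+c_2r_2=(2c_2,\ 2c_1,\ c_1+c_2,\ \dots,\ c_1+c_2).
\]
For $K\geq3$, this has at least two nonzero entries unless $c_1=c_2=0$.

(iii) Here $\Omega_0$ is a product of $p$ pairs of lines, and so is a union of $2^p$ subspaces.
Label the features so that feature 2 has unequal standard errors; its two lines are then not perpendicular.
For feature 1, take the component of $x^*$ to be $(1,0)$, which is equidistant from its two lines.
For every other feature, take a component on neither line that is strictly closer to one of them.
Exactly two subspaces are nearest to $x^*$.
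The two residuals have the same nonzero component for feature 2, which is perpendicular to one of its lines and hence lies on neither.
So $c_1r_1+c_2r_2\in\Omega_0$ forces $c_2=-c_1$.
The component of $r_1-r_2$ for feature 1 is a nonzero multiple of $(0,1)$, which lies on neither of its lines.
Thus $c_1=c_2=0$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition 4}]
Suppose that $\psi$ is at least as good as $\psi'$.
The function $F(\theta)=\E_\theta(\psi-\psi')$ is entire, non-positive on $\Theta_0$ and non-negative elsewhere.
For $H_0^\kappa$, apply Lemma 1 with
\[
H=\{\theta_1=\kappa\theta_2\},\qquad x_1=(\kappa,1,\sqrt\kappa,\dots,\sqrt\kappa),\qquad x_2=(\kappa,1,0,\dots,0).
\]
For $H_0^{\text{P/N}}$, apply it with
\[
H=\{\theta_1=0\},\qquad x_1=(0,1,\dots,1),\qquad x_2=(0,1,-1,\dots,-1).
\]
In each case, $H$ separates the null from the alternative near $x_1$, and $x_2$ is interior to the alternative.
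Hence $F\equiv0$.
\end{proof}

\end{document}
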